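# Mean estimation over orbitopes: Does symmetry make the MLE optimal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Gaussian sequence model, the maximum likelihood estimator (MLE) is minimax rate-optimal over the $\ell_1$, $\ell_2$ and $\ell_\infty$ balls. Over $\ell_p$ balls with $1<p<2$ it can lose a power of the sample size $n$. The first three balls are *orbitopes*: their extreme points form one orbit of a group of isometries. We ask whether this property alone protects the MLE. We prove that over every orbitope of bounded diameter, in every dimension, the MLE is minimax up to a factor of order $\log n$, and that this order is attained. The upper bound comes from an inequality for all compact convex sets: any larger loss must be caused by variation of the expected log-likelihood ratio among the extreme points. Two orbits already allow a polynomial loss. For signed permutahedra the logarithm disappears, so projecting onto the weak $\ell_p$ ball is optimal over the $\ell_p$ ball. Finally, with no bound on the signal-to-noise ratio, the largest loss over orbitopes in $\mathbb R^d$ has order $\sqrt d$, as for arbitrary convex sets.

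## 1 Introduction

Let $\Theta\subset\mathbb R^d$ be compact and convex, with diameter $D>0$. We observe
$$Y=\theta^\star+\sigma\xi,\qquad \theta^\star\in\Theta,\qquad \xi\sim \mathsf N(0,I_d).$$
The MLE is the Euclidean projection $\hat\theta=\Pi_\Theta(Y)$. Its worst-case risk and the minimax risk are
$$\mathcal R(\Theta,\sigma)=\sup_{\theta^\star\in\Theta}\mathbb E\|\hat\theta-\theta^\star\|_2^2,\qquad \mathcal M(\Theta,\sigma)=\inf_f\sup_{\theta^\star\in\Theta}\mathbb E\|f(Y)-\theta^\star\|_2^2 .$$
Following Aolaritei, Jordan, Pathak and Ulichney [1], we call $\mathfrak C=\mathcal R/\mathcal M\ge1$ the *competitive ratio*.

### 1.1 The failure of the MLE over $\ell_p$ balls

The paper [1] determines when $\mathfrak C$ is bounded for the unit ball $\mathsf B_p^d$. It is bounded for $p=1$ and for $p\ge2$. For fixed $p\in(1,2)$, with conjugate exponent $q$, and for $d^{-1/p}\le\sigma\le d^{-1/q}$, the risk of the MLE has order $\sigma d^{1/q}$. The minimax risk is only $\sigma^{2-p}$ up to a logarithm [7, 10].

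The hard instances in [1] are sparse boundary points, which the MLE abandons for dense boundary points that fit the noise better. The failure thus involves extreme points of different kinds. In $\mathsf B_1^d$, $\mathsf B_2^d$ and $\mathsf B_\infty^d$, all extreme points are of one kind.

### 1.2 Overview of our results

An *orbitope* [20] is the convex hull of a compact set $T$ on which a group of Euclidean isometries acts transitively. Examples include many atomic norm balls [5]: the nuclear norm balls of matrices and tensors, the hull of the $k$-sparse unit vectors, and the hull of the signed cyclic shifts of any waveform. Others are the Birkhoff and cut polytopes and the set of separable quantum states. We ask:

> *If all extreme points of the parameter space are alike, how suboptimal can the MLE be?*

The difficulty is that an orbitope is homogeneous only at its extreme points. The true mean may lie on any face, and the faces need not inherit the symmetry.

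The answer is a logarithmic factor. Theorem 1 gives $\mathcal R\lesssim\mathcal M\log(eD^2/\mathcal M)$ for every orbitope, with no condition on its entropy or Gaussian width. Theorem 2 shows that the logarithm is necessary and that it cannot be replaced by $\log d$. Theorem 3 removes it for orbits of the signed permutation group, the common symmetry group of the $\ell_p$ balls.

### 1.3 Organization and notation

**Organization.** Section 2 states the results. Section 3 gives consequences and compares them with earlier work. Section 4 contains the proofs.

**Notation.** The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants. We drop the arguments of $\mathcal R$ and $\mathcal M$ when they are clear. For a random vector, $\|X\|_{L^2}^2=\mathbb E\|X\|_2^2$. Mutual information $I(\cdot\,;\cdot)$ is in nats. The sorted absolute entries of $x$ are $x_1^\downarrow\ge\dots\ge x_d^\downarrow$.

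## 2 Main results

### 2.1 The risk of the MLE in terms of extreme points

For $\theta\in\Theta$ define
$$\Gamma(\theta)=\mathbb E\max_{x\in\Theta}\Big\{\sigma\langle\xi,x-\theta\rangle-\tfrac12\|x-\theta\|_2^2\Big\}.$$
This is $\sigma^2$ times the expected log-likelihood ratio of the MLE against the true mean $\theta$.

**Theorem 1 (Extreme points control the MLE).** *Let $T\subset\mathbb R^d$ be compact, $\Theta=\operatorname{conv}(T)$, and $\Delta=\max_T\Gamma-\min_T\Gamma$. For every $\sigma>0$,*
$$\frac{\Delta^2}{D^2}\;\le\;\mathcal R\;\le\;4\Delta+312\,\mathcal M\log\frac{eD^2}{\mathcal M}.$$
*In particular, every orbitope satisfies $\mathfrak C\le312\log(eD^2/\mathcal M)$.*

The proof is in Section 4.1. The last assertion holds because $\Gamma$ is invariant under the isometries of $\Theta$, so that $\Delta=0$.

**Theorem 2 (The worst orbitopes).**

1. *For every $n\ge1$, the supremum of $\mathfrak C(\Theta,n^{-1/2})$ over orbitopes of diameter at most one, in all dimensions, is $\asymp\log(en)$.*
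2. *For every $d\ge1$, the supremum of $\mathfrak C(\Theta,\sigma)$ over orbitopes in $\mathbb R^d$ and all $\sigma>0$ is $\asymp\sqrt d$. The supremum over all compact convex subsets of $\mathbb R^d$ has the same order.*

The proof is in Section 4.2.

For $a\in\mathbb R^d\setminus\{0\}$, the *signed permutahedron* $\mathsf P(a)$ is the convex hull of all signed permutations of $a$.

**Theorem 3 (Signed permutahedra).** *For all $a$ and $\sigma$,*
$$\mathcal R(\mathsf P(a),\sigma)\asymp\mathcal M(\mathsf P(a),\sigma)\asymp\max_{x\in\mathsf P(a)}\sum_{i=1}^d\min\Big\{(x_i^\downarrow)^2,\ \sigma^2\log\frac{ed}{i}\Big\}.$$

The proof is in Section 4.3.

### 2.2 How the MLE can still fail

The lower bounds in Theorem 2 come from two explicit instances.

**Proposition 1.** *For every sufficiently large integer $J$, there is a centrally symmetric orbitope with $D\le16^J$ and $\mathfrak C(\Theta,1)\ge J/2400$.*

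This body is a norm ball built from alternating $\ell_1$ and $\ell_\infty$ sums along a tree of depth $J$, and the hard signal is 1-sparse. The MLE gains likelihood from the noise on every level. A thresholding estimator pays, in total, for a bounded number of levels. See Section 4.4.

**Proposition 2.** *For every sufficiently large integer $m$, there is an orbitope of a finite abelian group in $\mathbb R^{200+20m}$ with $\mathcal M(\Theta,1)\le201$ and $\mathcal R(\Theta,1)\gtrsim\sqrt m$.*

Ten roots of unity can sum to zero by forming two regular pentagons or five antipodal pairs. We place both families on one face of an orbitope. The second has more free parameters and draws the MLE away from the first. See Section 4.5.

The next result shows that one orbit cannot be relaxed to two.

**Proposition 3.** *Fix $p\in(1,2)$, and let $\Theta=\operatorname{conv}(\mathsf B_1^d\cup d^{-1/p}\mathsf B_\infty^d)$ and $\sigma=4d^{-1/q}$. For large $d$, the risk of the MLE at $e_1$ is at least $1/64$.*

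The proof is in Section 4.6. Since $\Theta\subset\mathsf B_p^d$, its minimax risk is $\lesssim(\sigma^2\log d)^{1-p/2}$.

#### 2.2.1 Overview of the proof of Theorem 1

We must bound the correlation $\mathbb E\langle\xi,\hat\theta\rangle$. For a random point $X\in\Theta$, we measure how much of its correlation with $\xi$ survives when $X$ is blurred and then re-estimated. Call this amount $\Lambda(X)$. We choose the blur so that $\Lambda$ respects midpoints up to an error $O(\mathcal M)$.

The MLE is close to an average of about $D^2/\mathcal M$ random extreme points. Such an average is reached in logarithmically many midpoint steps. At an extreme point, the correlation that does not survive is essentially at most $\max_T\Gamma$. Concavity gives $\Gamma(\theta^\star)\ge\min_T\Gamma$, and these two possibly large terms cancel up to $\Delta$.

## 3 Discussion

### 3.1 Consequences for $\ell_p$ balls

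For $\Theta=\mathsf B_p^d$ we have $0\le\Gamma\le\sigma\mathbb E\|\xi\|_q\lesssim\sigma\sqrt q\,d^{1/q}$. Fix $p\in(1,2)$ and take $\sigma=d^{-\beta}$ with $1/q\le\beta<1/p$. Theorem 1 and the lower bound of [1] then show that $\mathcal R$ and $\Delta$ both have order $\sigma d^{1/q}$ as $d\to\infty$. In this range, the inhomogeneity of the $\ell_p$ sphere accounts for the whole failure.

This suggests enlarging the ball to an orbitope. By Hölder's inequality, $\mathsf B_p^d$ lies in the convex weak $\ell_p$ ball
$$\mathsf W_p^d=\Big\{x:\ \sum_{i\le k}x_i^\downarrow\le k^{1/q}\ \text{ for all }k\le d\Big\}=\mathsf P(a),\qquad a_i=i^{1/q}-(i-1)^{1/q}.$$

**Corollary 1.** *For all $p\in(1,2)$, $d\ge1$ and $\sigma>0$,*
$$\sup_{\theta^\star\in\mathsf B_p^d}\mathbb E\|\Pi_{\mathsf W_p^d}(Y)-\theta^\star\|_2^2\lesssim\frac{\mathcal M(\mathsf B_p^d,\sigma)}{2-p}.$$

The proof is in Section 4.7. Like the MLE, this estimator does not use $\sigma$.

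### 3.2 Consequences for $n$ observations

By sufficiency, $n$ samples from $\mathsf N(\theta^\star,I_d)$ correspond to $\sigma=n^{-1/2}$. Suppose $D\le1$ and the metric entropy of $\Theta$ at scale $\varepsilon$ is at most $\varepsilon^{-\alpha}$. Then $\mathcal M\lesssim n^{-2/(2+\alpha)}$. For $\alpha>2$, the classical bound for the MLE is only $n^{-1/\alpha}$ [3]. On an orbitope, Theorem 1 gives $n^{-2/(2+\alpha)}\log(en)$ for every $\alpha>0$.

Theorem 1 also characterizes uniform consistency. Along any sequence of convex models with bounded diameter and $\mathcal M\to0$, we have $\mathcal R\to0$ if and only if $\Delta\to0$.

Theorem 2 treats $n$ and $d$ separately. In Proposition 1, $\log d$ is a power of $n$, and in Proposition 2 the signal-to-noise ratio is very large. We do not determine the worst ratio jointly in $(n,d)$.

### 3.3 Connections with prior work

**Optimality of the MLE.** Chatterjee [6] expressed the risk through local Gaussian widths. Prasadan and Neykov [19] characterized optimality by a Lipschitz condition on these widths throughout $\Theta$. They also proved optimality for boxes and for the $\ell_1$ and $\ell_2$ balls. Theorem 1 needs information only at the extreme points, where symmetry supplies it without any computation.

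Shang [21] obtained sharp pointwise rates for $\ell_q$ ellipsoids and for two families of signed permutahedra, the $\ell_1$ balls and $k\mathsf B_1^d\cap\mathsf B_\infty^d$. Neykov [17] constructed other near-optimal estimators for symmetric norm balls. We know of no earlier comparison of the MLE with the minimax risk over general orbitopes.

**Suboptimality of the MLE.** Kur, Putterman and Rakhlin [12] showed that the variance of the MLE is always of minimax order. The upper bound in Theorem 2(2) is a quick consequence. Up to logarithms that bound appears in [19, Corollary 2.12], which also discusses its sharpness for general convex sets. Our contribution there is that orbitopes attain it.

**Techniques.** The function $\Gamma$ is an offset complexity in the sense of [14]. That homogeneity makes entropy bounds sharp goes back to Fernique's theorem on stationary processes [8]. The closest geometric precedent is due to Milman and Szarek [16]; see [2, Proposition 5]. They bound the local width of a convex hull of few points by its entropy, losing the cube of a logarithm of the radius.

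We use Maurey's sampling method [18]. Lemma 3 adapts the self-correction argument of linearity testing [4], and the logarithmic accumulation of its errors is familiar from quasi-linear maps [11]. The tree in Proposition 1 was suggested by Lifshits's critical summation operators [15]. Lemma 5 is a special case of known results on vanishing sums of roots of unity [13].

## 4 Proofs

The minimax risk is translation invariant and nondecreasing in $\Theta$ and in $\sigma$. It is additive over Cartesian products, and $\mathcal M(c\Theta,c\sigma)=c^2\mathcal M(\Theta,\sigma)$; see [10]. We also quote four facts.

- **(F1)** $\mathcal M\ge\frac1{16}\min\{\sigma^2,D^2\}$ [1, Lemma 12].
- **(F2)** $\mathbb E\|\hat\theta-\mathbb E\hat\theta\|_2^2\lesssim\mathcal M$ for every $\theta^\star\in\Theta$ ([12]; [1, Proposition 3]).
- **(F3)** $\mathcal M(b\mathsf B_1^k,1)\gtrsim\min\{b^2,\log(ek)\}$ ([10, Theorem 11.7]; [1, Theorem 3]).
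- **(F4)** $\mathbb E\max_{|S|=s}\|\xi_S\|_2^2\le6s\log(ed/s)$ [1, Lemma 11].

For a given $\theta^\star$, write $r=\|\hat\theta-\theta^\star\|_{L^2}$. The maximum defining $\Gamma(\theta^\star)$ is attained at $\hat\theta$, so
$$\Gamma(\theta^\star)=\sigma\mathbb E\langle\xi,\hat\theta\rangle-r^2/2.\tag{1}$$
Consequently, every $\Theta$-valued function $x$ of $\xi$ satisfies
$$\sigma\mathbb E\langle\xi,\hat\theta\rangle\ \ge\ \sigma\mathbb E\langle\xi,x\rangle-\tfrac12\mathbb E\|x-\theta^\star\|_2^2.\tag{2}$$

### 4.1 Proof of Theorem 1

By scaling, take $\sigma=1$. Put $\mathcal L=\log(eD^2/\mathcal M)\ge1$. We have $\Gamma(\theta)=\mathbb E\Phi_\theta(\xi)$, where
$$\Phi_\theta(\xi)=\tfrac12\|\xi\|_2^2-\tfrac12\operatorname{dist}(\theta+\xi,\Theta)^2.$$
Hence $\Gamma$ is concave, and $\nabla\Gamma(\theta)=\mathbb E\Pi_\Theta(\theta+\xi)-\theta$. This gradient has norm at most $\sqrt{\mathcal R}$ on $\Theta$. Thus $\Delta\le D\sqrt{\mathcal R}$, which is the lower bound.

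Also, $\nabla_\xi\Phi_\theta(\xi)=\Pi_\Theta(\theta+\xi)-\theta$ is 1-Lipschitz in $\xi$. Therefore
$$\Phi_\theta(\xi)\le\Phi_\theta(\xi')+\langle\Pi_\Theta(\theta+\xi')-\theta,\ \xi-\xi'\rangle+\tfrac12\|\xi-\xi'\|_2^2.\tag{3}$$

The upper bound uses three lemmas, proved below.

**Lemma 1 (Decoupling).** *Let $Z$ be a random vector defined jointly with $\xi$. On an extended probability space there is $\xi'\sim\mathsf N(0,I_d)$, independent of $Z$, with $\|\xi-\xi'\|_{L^2}^2\le2I(\xi;Z)$. Hence every square-integrable function $A$ of $Z$ satisfies*
$$|\mathbb E\langle\xi,A\rangle|\le\|A\|_{L^2}\sqrt{2I(\xi;Z)}.$$

**Lemma 2 (Blurring).** *There is a pair $(z,g)$ of independent random vectors, with $z\in\Theta$ and $g\sim\mathsf N(0,I_d)$, such that every $\Theta$-valued $X$ independent of the pair satisfies*
$$I(X;X+g)\le\mathcal M\mathcal L/2,\qquad I(X;X+z+g)\le2\mathcal M.$$

Write $U=z+g$. Since $\mathcal M(2\Theta,1)=4\mathcal M(\Theta,1/2)\le4\mathcal M$, we may fix an estimator $f$ with risk at most $9\mathcal M$ on $2\Theta$ at unit noise. Let $X$ be any $\Theta$-valued random vector defined jointly with $\xi$. Taking $(z,g)$ independent of $(\xi,X)$, set
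$$\Lambda(X)=\mathbb E\langle\xi,f(X+U)\rangle .$$
This depends only on the law of $(\xi,X)$. Because $X+z\in2\Theta$,
$$\|f(X+U)-z-X\|_{L^2}\le3\sqrt{\mathcal M}.\tag{4}$$

**Lemma 3 (Midpoints).** *For any $\Theta$-valued $X_1,X_2$ defined jointly with $\xi$,*
$$\Big|\Lambda\Big(\frac{X_1+X_2}2\Big)-\frac{\Lambda(X_1)+\Lambda(X_2)}2\Big|\le32\mathcal M.$$

**Completing the proof of Theorem 1.** Fix $\theta^\star\in\Theta$. Choose, measurably in $\xi$, a probability measure on $T$ with mean $\hat\theta$. Given $\xi$, draw $t_1,t_2,\dots$ independently from it. Let $\bar t_k$ be the average of the first $2^k$ draws.

*Step 1: averaging.* The vector $\bar t_{k+1}$ is the midpoint of two vectors, each having the same joint law with $\xi$ as $\bar t_k$. Lemma 3 gives $\Lambda(\bar t_k)\le\Lambda(\bar t_{k+1})+32\mathcal M$. Take $k=\lceil\log_2(D^2/\mathcal M)\rceil\le\frac32\mathcal L$. Then
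$$\Lambda(t_1)\le\Lambda(\bar t_k)+48\mathcal M\mathcal L,\qquad \|\bar t_k-\hat\theta\|_{L^2}^2\le2^{-k}D^2\le\mathcal M.$$

The vector $A=f(\bar t_k+U)-z-\theta^\star$ satisfies $\mathbb E\langle\xi,A\rangle=\Lambda(\bar t_k)$. By (4), $\|A\|_{L^2}\le4\sqrt{\mathcal M}+\sqrt{\mathcal R}$. It is a function of $(\bar t_k+g,z)$. By independence of $z$, data processing and Lemma 2, this pair has information at most $\mathcal M\mathcal L/2$ about $\xi$. Lemma 1 now yields
$$\Lambda(t_1)\le52\mathcal M\mathcal L+\sqrt{\mathcal R\mathcal M\mathcal L}.\tag{5}$$

*Step 2: a single extreme point.* Let $s=f(t_1+U)-z$, and let $v$ be a measurably chosen nearest point of $T$ to $s$. Since $t_1\in T$, inequality (4) gives
$$\|v-s\|_{L^2}\le3\sqrt{\mathcal M},\qquad\|t_1-v\|_{L^2}\le6\sqrt{\mathcal M}.$$
Both $s$ and $v$ are functions of $Z=(t_1+g,z)$, and $2I(\xi;Z)\le\mathcal M\mathcal L$. By Lemma 1, $\mathbb E\langle\xi,v-s\rangle\le3\mathcal M\mathcal L$.

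Next apply (3) with $\theta=v$ and with $\xi'$ from Lemma 1. As $\xi'$ is independent of $v\in T$, Cauchy–Schwarz gives
$$\mathbb E\Phi_v(\xi)\le\max_T\Gamma+\sqrt{\mathcal R\mathcal M\mathcal L}+\mathcal M\mathcal L/2.$$
Since $t_1\in\Theta$, we also have $\langle\xi,t_1-v\rangle\le\Phi_v(\xi)+\frac12\|t_1-v\|_2^2$. Combining these bounds with (5),
$$\begin{aligned}\mathbb E\langle\xi,\hat\theta\rangle=\mathbb E\langle\xi,t_1\rangle&=\Lambda(t_1)+\mathbb E\langle\xi,v-s\rangle+\mathbb E\langle\xi,t_1-v\rangle\\&\le\max_T\Gamma+74\mathcal M\mathcal L+2\sqrt{\mathcal R\mathcal M\mathcal L}.\end{aligned}$$

*Step 3: cancellation.* Concavity gives $\Gamma(\theta^\star)\ge\min_T\Gamma$. Using (1) and taking the supremum over $\theta^\star$,
$$\mathcal R/2\le\Delta+74\mathcal M\mathcal L+2\sqrt{\mathcal R\mathcal M\mathcal L}\le\Delta+78\mathcal M\mathcal L+\mathcal R/4.$$
Since $\mathcal R\le D^2$ is finite, the theorem follows. ∎

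#### 4.1.1 Proof of Lemma 1

Talagrand's inequality [22] states that $W_2^2(\nu,\mathsf N(0,I_d))\le2\,\mathrm{KL}(\nu\,\|\,\mathsf N(0,I_d))$ for every law $\nu$. Apply it to the conditional law of $\xi$ given $Z$, and draw $\xi'$ from a measurably chosen optimal coupling. The conditional law of $\xi'$ does not depend on $Z$, and the average divergence is $I(\xi;Z)$. Finally, $\mathbb E\langle\xi,A\rangle=\mathbb E\langle\xi-\xi',A\rangle$, and Cauchy–Schwarz applies. ∎

#### 4.1.2 Proof of Lemma 2

The I-MMSE identity [9] states that for bounded $X$ independent of $g$,
$$I(X;\sqrt s\,X+g)=\frac12\int_0^s m_X(u)\,du,\qquad m_X(u)=\big\|X-\mathbb E[X\mid\sqrt uX+g]\big\|_{L^2}^2 .$$
If $X\in\Theta$, then $m_X(u)\le\mathcal M(\Theta,u^{-1/2})$. For $u\ge1$ this is at most $\mathcal M$. For $u\le1$ it is at most $\min\{D^2,\mathcal M/u\}$, because $\Theta$ contains a translate of $\sqrt u\,\Theta$. Therefore
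$$C:=\sup_{X\in\Theta} I(X;X+g)\le\frac12\int_0^1\min\{D^2,\mathcal M/u\}\,du=\frac{\mathcal M\mathcal L}2 .$$

Choose $z\in\Theta$ with $I(z;z+g)\ge C-\mathcal M/2$. Applying the identity to $(X+z)/2\in\Theta$, between $s=1$ and $s=4$, gives $I(X+z;X+z+g)\le C+\frac32\mathcal M$. By the chain rule,
$$I(X;X+z+g)=I(X+z;X+z+g)-I(z;z+g)\le2\mathcal M.\qquad∎$$

#### 4.1.3 Proof of Lemma 3

Put $X_3=(X_1+X_2)/2$. Take three independent copies $(z_i,g_i)$ of $(z,g)$, independent of $(\xi,X_1,X_2)$, and let $U_i=z_i+g_i$. One vector can then be written in two ways:
$$V=(X_1+U_1)+(X_2+U_2)+2U_3=2(X_3+U_3)+U_1+U_2 .$$
It equals $S=X_1+X_2+z_1+z_2+2z_3\in6\Theta$ plus independent $\mathsf N(0,6I_d)$ noise. Since $\mathcal M(6\Theta,\sqrt6)\le36\mathcal M$, some estimator $F$ satisfies $\|F(V)-S\|_{L^2}\le7\sqrt{\mathcal M}$. Define
$$\begin{aligned}A&=F(V)-f(X_1+U_1)-f(X_2+U_2)-2z_3,\\ B&=F(V)-2f(X_3+U_3)-z_1-z_2 .\end{aligned}$$
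By (4), both have $L^2$ norm at most $13\sqrt{\mathcal M}$.

The first expression for $V$ shows that $A$ is a function of $(X_1+U_1,X_2+U_2,z_3,g_3)$. Because the $U_i$ are independent, this tuple has information about $\xi$ at most
$$I(X_1;X_1+U_1)+I(X_2;X_2+U_2)\le4\mathcal M.$$
The second expression shows that $B$ is a function of $(X_3+U_3,z_1,g_1,z_2,g_2)$, whose information about $\xi$ is at most $2\mathcal M$. Lemma 1 gives
$$|2\Lambda(X_3)-\Lambda(X_1)-\Lambda(X_2)|=|\mathbb E\langle\xi,A-B\rangle|\le13(\sqrt8+2)\mathcal M\le64\mathcal M.\qquad∎$$

### 4.2 Proof of Theorem 2

*Assertion 1.* If $D\le1$ and $\sigma^2=1/n$, then (F1) gives $D^2/\mathcal M\le16n$. Theorem 1 yields the upper bound. For large $n$, apply Proposition 1 with the largest $J$ satisfying $256^J\le n$, and rescale by $n^{-1/2}$. For bounded $n$, use $\mathfrak C\ge1$.

*Assertion 2.* If $D\le\sigma$, then $\mathcal R\le D^2\le16\mathcal M$ by (F1). Otherwise $\sigma\le4\sqrt{\mathcal M}$. The variational inequality for projections and (F2) then give
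$$r^2\le\sigma\mathbb E\langle\xi,\hat\theta-\theta^\star\rangle=\sigma\mathbb E\langle\xi,\hat\theta-\mathbb E\hat\theta\rangle\lesssim\sigma\sqrt{d\mathcal M}\lesssim\sqrt d\,\mathcal M.$$
For large $d$, the lower bound is Proposition 2 with $m=\lfloor(d-200)/20\rfloor$, since adding zero coordinates changes neither risk. For bounded $d$, use $\mathfrak C\ge1$. ∎

### 4.3 Proof of Theorem 3

Take $\sigma=1$ and $a=a^\downarrow$. Write
$$\tau_i^2=\log(ed/i),\qquad Q(x)=\sum_i\min\{(x_i^\downarrow)^2,\tau_i^2\},\qquad Q=\max_{x\in\mathsf P(a)}Q(x).$$

**Lemma 4.** *For every $x$, $\mathcal M(\mathsf P(x),1)\gtrsim Q(x)$.*

**Completing the proof of Theorem 3.** Since $\mathsf P(x)\subset\mathsf P(a)$ for $x\in\mathsf P(a)$, Lemma 4 gives $\mathcal M\gtrsim Q$. It remains to show $\mathcal R\lesssim Q$.

Let $A_k=a_1+\dots+a_k$. Let $s$ be the largest index with $A_s>s\tau_s$, or $s=0$ if there is none. For $i>s$ we have $a_i\le A_i/i\le\tau_i$. If $s=0$, then $\mathcal R\le4\|a\|_2^2\le4Q$. If $s\ge1$, then $\mathsf P(a)$ contains $(A_s/s)(\mathbf 1_s,0)$, so $Q\ge s\tau_s^2$. This settles $s=d$, because $\mathcal R\le d$.

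For $1\le s<d$, put $b_i=\min\{a_i,a_{s+1}\}$ and $c=a-b$. Then
$$\|b\|_2^2\le s\tau_s^2+Q(a)\le2Q,\qquad\|c\|_1\le A_{s+1}\le2s\tau_s.$$
The support function of $\mathsf P(a)$ is $u\mapsto\sum_i a_iu_i^\downarrow$. As $b$ and $c$ are nonnegative and nonincreasing, $\mathsf P(a)=\mathsf P(b)+\mathsf P(c)$.

Accordingly write $\theta^\star=\theta_b+\theta_c$ and $\hat\theta=\hat\theta_b+\hat\theta_c$. Put $u=\hat\theta_c-\theta_c$ and $\rho=\|\hat\theta-\theta^\star\|_2$. Comparing $\hat\theta$ with the feasible point $\hat\theta_b+\theta_c$ gives
$$\rho^2\le8Q+2\langle\xi,u\rangle.$$
Let $Z=\max_{|S|=s}\|\xi_S\|_2$. Separating the $s$ largest noise coordinates from the rest,
$$\langle\xi,u\rangle\le Z\big(\|u\|_2+\|u\|_1/\sqrt s\big)\le Z\big(\rho+\sqrt{8Q}+4\sqrt Q\big).$$
Thus $\rho^2\lesssim Q+Z^2$, and (F4) gives $\mathbb EZ^2\le6Q$. ∎

#### 4.3.1 Proof of Lemma 4

For $i\le\lceil d/2\rceil$, let $n_i=\lceil\frac14\sqrt{d/i}\,\rceil$. The integer $\sum_i(n_i-1)$ is at most $d/2$, so $\sum_in_i\le d$. Using disjoint coordinate blocks, $\mathsf P(x)$ contains $\prod_i x_i^\downarrow\mathsf B_1^{n_i}$.

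Since $\tau_i^2\le4\log(en_i)$, additivity and (F3) bound $\mathcal M$ below by a constant times the sum of the first $\lceil d/2\rceil$ terms of $Q(x)$. The terms are nonincreasing, so this sum is at least $Q(x)/2$. ∎

### 4.4 Proof of Proposition 1

**Construction.** For $J<j\le2J$, let $V_j$ be the set of binary strings of length $4^j$. Coordinates are indexed by $\bigcup_jV_j$. A *leaf* is a string $\ell\in V_{2J}$, and $\ell_j\in V_j$ denotes its prefix. Set
$$\kappa=J16^J/4,\qquad a_j=\kappa2^{-j},\qquad h=a_{2J},$$
so that $h^2=J\kappa/4$. Let $\Theta$ be the convex hull of
$$T=\Big\{\sum_j\varepsilon_ja_je_{\ell_j}:\ \ell\text{ a leaf},\ \varepsilon_j=\pm1\Big\}.$$
Adding a fixed string modulo two permutes each $V_j$ compatibly with prefixes. These permutations and the coordinate sign changes act transitively on $T$. Also $D^2\le4\sum_ja_j^2\le256^J$.

**The minimax risk is at most $24\kappa$.** Soft-threshold the coordinates in $V_j$ at $\lambda_j=2^{j+1}$. The error at $v\in V_j$ is at most
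$$\min\{|\theta_v^\star|,2\lambda_j\}+(|\xi_v|-\lambda_j)_+ .$$
Since $\mathbb E(|\xi_v|-\lambda)_+^2\le e^{-\lambda^2/2}$,
$$\sum_j\sum_{v\in V_j}\mathbb E(|\xi_v|-\lambda_j)_+^2\le\sum_j2^{4^j}e^{-2\cdot4^j}\le1.\tag{6}$$

For $\theta^\star\in\Theta$ there is a probability measure $\mu$ on leaves with $|\theta^\star_v|\le a_j\mu(v)$ for $v\in V_j$. Here $\mu(v)$ is the mass of the leaves extending $v$. With $y_j(\ell)=\kappa4^{-j-1}\mu(\ell_j)$,
$$\sum_j\sum_{v\in V_j}\min\{a_j^2\mu(v)^2,4\lambda_j^2\}=4\kappa\,\mathbb E_{\ell\sim\mu}\sum_j\min\{y_j(\ell),1/y_j(\ell)\}.$$
For each leaf, $y_{j+1}\le y_j/4$, so the inner sum is at most $8/3$. Hence $\mathcal M\le2+64\kappa/3\le24\kappa$.

**The risk of the MLE is at least $J\kappa/100$.** Fix a leaf $\ell^\star$ and take $\theta^\star=he_{\ell^\star}$. Averaging over signs shows that $\theta^\star\in\Theta$.

From each string in $V_{J+1}$, descend to a leaf by always choosing the child with the largest noise coordinate. Let $x$ be the average of the resulting points of $T$, taken with positive signs. The paths are disjoint, so $\|x\|_2^2=2^{-4^{J+1}}\sum_ja_j^2\le1$.

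At level $j\ge J+2$, the choice is among $2^{3\cdot4^{j-1}}$ independent Gaussians. Their expected maximum is $(1+o(1))\sqrt{1.5\log2}\;2^j$, which exceeds $2^j$ for large $J$. Thus (2) gives
$$\mathbb E\langle\xi,\hat\theta\rangle\ge(J-1)\kappa-1-h^2.\tag{7}$$

For the reverse bound, write $\hat\theta$ as a convex combination of $T$. Let $\beta$ be the weight on leaves other than $\ell^\star$. The coordinate $\ell^\star$ shows that $\beta\le\|\hat\theta-\theta^\star\|_2/h$. Moreover,
$$\langle\xi,\hat\theta\rangle\le\sum_ja_j|\xi_{\ell_j^\star}|+\beta H,\qquad H=\sum_ja_j\max_{v\in V_j}|\xi_v|.$$
By (6), $\|H\|_{L^2}\le\sum_ja_j(\lambda_j+1)\le3J\kappa$. So $\mathbb E\langle\xi,\hat\theta\rangle\le\kappa+3J\kappa r/h$. Together with (7), this gives $r/h\ge\frac14-\frac1J\ge\frac15$. Hence $r^2\ge J\kappa/100$. ∎

### 4.5 Proof of Proposition 2

Let $N=10\cdot8^m$, and let $G$ be the group of $10$-tuples of $N$th roots of unity. Call $z\in G$ *pentagonal* if its entries can be partitioned into two regular pentagons.

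**Lemma 5.** *If $z\in G$ and $\sum_iz_i=0$, then $z$ is pentagonal or its entries form five antipodal pairs.*

**Construction.** Put $u_k(z)=|\sum_iz_i^k|^2/100\in[0,1]$. Let $\gamma$ be the smallest nonzero value of $u_1$ on $G$, and let $h^2=\sqrt m/8$. With powers taken entrywise, define
$$t(z)=\Big(\frac h{10\gamma}zz^*,\ \ \frac h{10}z^5(z^5)^*,\ \ \phi(z)\Big),\qquad\phi(z)=\frac1{\sqrt{10m}}\Big(z_i^{10\cdot8^l}\Big)_{1\le i\le10,\ 0\le l<m}.$$
The first two blocks are Hermitian matrices with the Frobenius inner product, and we identify $\mathbb C$ with $\mathbb R^2$. The real dimension is $200+20m$.

The group $G$ acts isometrically, by diagonal unitary conjugations and coordinate rotations, and $t(G)$ is an orbit. Let $\Theta=\operatorname{conv}t(G)$. Since $\|\phi(z)\|_2=1$, estimating the first two blocks by the data and the third by zero shows that $\mathcal M\le201$.

Let $\theta^\star$ be the average of $t(z)$ over all tuples containing each fifth root of unity twice. These tuples have $u_1=0$ and $u_5=1$. For $i\ne j$, their average of $z_i\bar z_j$ is $-1/9$. Write $\eta=(\eta_{il})$ for the third block of $\xi$.

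**Antipodal tuples fit the noise well.** For each pair $i<j$, set $v_m=1$. For $l=m-1,\dots,0$, choose an eighth root $v_l$ of $v_{l+1}$ within angle $\pi/8$ of $\eta_{il}+\eta_{jl}$. Then choose an $N$th root of unity $w_{ij}$ with $w_{ij}^{10}=v_0$, so that $w_{ij}^{10\cdot8^l}=v_l$.

Take a uniform perfect matching of $\{1,\dots,10\}$. On each matched pair set $(z_i,z_j)=\pm(w_{ij},-w_{ij})$, with independent uniform signs. Let $x$ be the average of $t(z)$ over the matching and the signs.

For $i\ne j$, the average of $z_i\bar z_j$ is again $-1/9$. So $x$ and $\theta^\star$ have the same first block, and $\|x-\theta^\star\|_2^2\le4h^2+4$. The vector $x$ depends only on $\eta$, and $\mathbb E|\eta_{il}+\eta_{jl}|=\sqrt\pi$. By (2),
$$\mathbb E\langle\xi,\hat\theta\rangle\ge\frac{5m\sqrt\pi\cos(\pi/8)}{\sqrt{10m}}-2h^2-2\ge2.5\sqrt m-2h^2-2.\tag{8}$$

**Points near $\theta^\star$ fit it less well.** Write $\hat\theta$ as a convex combination of the $t(z)$, and let $\beta$ be the weight on non-pentagonal tuples. For the unit-norm matrix $E=\mathbf 1\mathbf 1^\top/10$,
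$$\langle(E,-E,0),\ t(z)-\theta^\star\rangle=h\big(u_1(z)/\gamma+1-u_5(z)\big)\ge0.$$
A non-pentagonal tuple has $u_1\ge\gamma$ or, by Lemma 5, $u_5=0$. In either case the right side is at least $h$. Hence $\beta\le\sqrt2\|\hat\theta-\theta^\star\|_2/h$.

For pentagonal $z$, the value $z_i^{10}$ is constant on each of two sets of five indices. So $\phi(z)$ is a unit vector in one of $126$ subspaces of real dimension $4m$. By Gaussian concentration, the longest projection of $\eta$ onto these subspaces has expected length at most $2\sqrt m+\sqrt{2\log126}\le2\sqrt m+4$.

The non-pentagonal tuples contribute at most $\beta\|\eta\|_2$ in the third block. The first two blocks contribute at most $\sqrt{200}\,r$ in expectation. Therefore
$$\mathbb E\langle\xi,\hat\theta\rangle\le2\sqrt m+4+7\sqrt m\,r/h+15r .$$
Combining this with (8) and $\sqrt m=8h^2$ gives $2h^2-6\le r(56h+15)$. For large $m$, it follows that $r\ge h/30$, and so $r^2\ge\sqrt m/7200$. ∎

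#### 4.5.1 Proof of Lemma 5

Let $\zeta=e^{2\pi i/5}$. Let $K$ be the field generated over $\mathbb Q$ by the $(N/5)$th roots of unity. Since $N/5$ is a power of two, these roots are exactly the elements of a $\mathbb Q$-basis of $K$ and their negatives.

Each $z_i$ is uniquely $\zeta^kw$ with $0\le k\le4$ and $w$ such a root. Group the terms as $\sum_iz_i=\sum_k\zeta^ks_k$, where $s_k\in K$ is a sum of $n_k$ roots. The polynomial $1+X+\dots+X^4$ is irreducible over $K$, so all the $s_k$ equal a common value $s$.

If $s=0$, each group cancels in antipodal pairs. Otherwise let $b\ge1$ be the $\ell_1$ norm of the integer coordinate vector of $s$. Then $n_k\ge b$ and $n_k\equiv b\pmod2$ for every $k$. Since $\sum_kn_k=10$, we get $b=2$ and $n_k=2$. All five groups then consist of the same two roots, so $z$ is pentagonal. ∎

### 4.6 Proof of Proposition 3

Apply (2) with $\theta^\star=e_1$ and $x=d^{-1/p}\operatorname{sign}(\xi)$. This gives
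$$\sigma\mathbb E\langle\xi,\hat\theta\rangle\ge4\sqrt{2/\pi}-2>1.1.$$
Write $\hat\theta=(1-\beta)u+\beta v$ with $u\in\mathsf B_1^d$ and $v\in d^{-1/p}\mathsf B_\infty^d$. For large $d$, the first coordinate shows that $\beta\le2\|\hat\theta-e_1\|_2$. Therefore
$$\sigma\mathbb E\langle\xi,\hat\theta\rangle\le\sigma\mathbb E\|\xi\|_\infty+\sigma d^{-1/p}\,\mathbb E[\beta\|\xi\|_1]\le o(1)+8r.$$
Hence $r\ge1/8$ for large $d$. ∎

### 4.7 Proof of Corollary 1

Let $\tau_i^2=\log(ed/i)$ and $\mathfrak m=\max_{k\le d}k\min\{k^{-2/p},\sigma^2\tau_k^2\}$. Lemma 4, rescaled and applied to $k^{-1/p}(\mathbf 1_k,0)$, gives $\mathcal M(\mathsf B_p^d,\sigma)\gtrsim\mathfrak m$.

Every $x\in\mathsf W_p^d$ has $x_i^\downarrow\le i^{-1/p}$. Let $k$ be the largest index with $k^{-1/p}>\sigma\tau_k$, or zero if there is none. Theorem 3 gives
$$\mathcal R(\mathsf W_p^d,\sigma)\lesssim\sum_{i\le k}\sigma^2\tau_i^2+\sum_{k<i\le d}i^{-2/p}.$$
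When nonempty, the first sum is at most $2k\sigma^2\tau_k^2\le2\mathfrak m$. When nonempty, the second is at most $\frac2{2-p}(k+1)^{1-2/p}\le\frac2{2-p}\mathfrak m$. Since $\mathsf B_p^d\subset\mathsf W_p^d$, the claim follows. ∎
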